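\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\DeclareMathOperator{\RE}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cnum}{\mathbb{C}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\mi}{\mathrm{i}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large A Pathwise Approach to Parameter Estimation for the\\
Complex $\alpha$-Fractional Brownian Bridge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:}
Let $Z$ solve
\[ \dif Z_t=-\alpha\frac{Z_t}{T-t}\dif t+\dif\zeta_t,\qquad Z_0=0, \]
where $\alpha$ is complex and $\zeta$ is a complex fractional Brownian motion.
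Chen, Fang, Li and Zhou used complex Malliavin calculus to obtain the strong
consistency and the limit laws of the least squares estimator of $\alpha$ for
Hurst parameter $H>\frac12$. We give a short proof of both results, and of their
well-posedness theorem for all $H\in(0,1)$. One application of Young's inequality
shows that the numerator of the estimation error is a product of two Wiener
integrals, up to a term that converges path by path. Consistency then follows from
H\"older continuity, and the limit laws from a Gaussian covariance computation. We
also correct a constant in the critical case $\RE(\alpha)=1-H$.

\section{Introduction}

Drift estimators for equations driven by fractional Brownian motion (fBm) are
often analysed by writing their numerators as double Wiener-It\^o integrals. For
the real-valued $\alpha$-fractional Brownian bridge, Es-Sebaiy and Nourdin
\cite{EN} determined the behavior of the least squares estimator (LSE) in this way.
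Bridges with other Gaussian noises are treated in \cite{HSY,KL,KX}, and second
moments of the real bridge for $H<\frac12$ are computed in \cite{AACZ}. Chen, Fang,
Li and Zhou \cite{CFLZ} extended the theory to the complex bridge. The purpose of
this paper is to prove their three theorems by simpler means.

Fix $T>0$. Let $B^1,B^2$ be independent fBms with Hurst parameter $H\in(0,1)$, and
put $\zeta=(B^1+\mi B^2)/\sqrt2$. For $\alpha\in\Cnum$ with
$\lambda:=\RE(\alpha)>0$, the equation
\begin{equation}\label{sde}
 \dif Z_t=-\alpha\frac{Z_t}{T-t}\dif t+\dif\zeta_t,\qquad Z_0=0,
\end{equation}
is solved on $[0,T)$ by
\[
 Z_t=(T-t)^\alpha\omega_t,\qquad \omega_t=\int_0^t(T-u)^{-\alpha}\dif\zeta_u .
\]
The first theorem, which is \cite[Theorem 1.1]{CFLZ}, says that $Z$ is a bridge.

\begin{theorem}\label{thm1}
Let $H\in(0,1)$ and $\lambda\in(0,H)$. As $t\uparrow T$, $\omega_t$ converges
almost surely and in $L^2$ to a random variable $\omega_T$, and
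\begin{equation}\label{var}
 \E|\omega_T|^2=\frac{\Gamma(1+2H)}{2(H-\lambda)}
 \RE\Big[\frac{\Gamma(1-\alpha)}{\Gamma(2H-\alpha)}\Big]T^{2(H-\lambda)} .
\end{equation}
Almost surely, $\omega$ is H\"older continuous on $[0,T]$ of every order less than
$H-\lambda$, and $Z$, extended by $Z_T=0$, is the unique continuous solution of
\eqref{sde} on $[0,T]$.
\end{theorem}

For $H\in(\frac12,1)$ and $0<t<T$, the LSE of $\alpha$ is
\begin{equation}\label{lse}
 \hat\alpha_t=-\frac1{D_t}\int_0^t\frac{\bar Z_u}{T-u}\dif Z_u,
 \qquad D_t=\int_0^t\frac{|Z_u|^2}{(T-u)^2}\dif u,
\end{equation}
where the first integral is taken in Young's sense. The next theorem contains
\cite[Theorem 1.2]{CFLZ}.

\begin{theorem}\label{thm2}
Let $H\in(\frac12,1)$. If $\lambda\in(0,\frac12]$, then $\hat\alpha_t\to\alpha$
almost surely as $t\to T$. If $\lambda>\frac12$, then almost surely
$|\hat\alpha_t-\alpha|\ge\lambda-\frac12$ for all $t\in(0,T)$, so $\hat\alpha_t$ is
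not consistent.
\end{theorem}

The limit laws require some notation. We write $CN(0,\sigma^2)$ for the law of a
complex variable with independent $N(0,\sigma^2/2)$ real and imaginary parts. We
write $CR(c)$ for the law of $N_1/N_2$, where $N_1\sim CN(0,c)$ and
$N_2\sim CN(0,1)$ are independent. Thus $a\times CR(c)=CR(a^2c)$ for $a>0$. For
$\lambda\le1-H$, put
\[
 Q=\RE\Big[\frac{\Gamma(2-\alpha-2H)}{\Gamma(1-\alpha)}\Big]\Big/
   \RE\Big[\frac{\Gamma(1-\alpha)}{\Gamma(2H-\alpha)}\Big].
\]
For $1-H<\lambda<H$, let $F_\infty$ be the $L^2$ limit as $t\to T$ of the complex
Wiener-It\^o integral $I_{1,1}(\psi_t)$, where
\[
 \psi_t(u,v)=(T-u)^{\bar\alpha-1}(T-v)^{-\bar\alpha}\mathbf 1_{\{0\le v\le u\le t\}} .
\]
The Appendix shows that $Q>0$ and that $F_\infty$ exists. The Beta function is
denoted by $B(\cdot,\cdot)$.

\begin{theorem}\label{thm3}
Let $H\in(\frac12,1)$. The following limits hold as $t\to T$.
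\begin{itemize}
\item[(i)] If $\lambda\in(0,1-H)$, then
\[
 (T-t)^{\lambda-H}(\alpha-\hat\alpha_t)\xrightarrow{d}
 (1-2\lambda)\times CR\Big(\frac{H-\lambda}{1-H-\lambda}\,T^{2\lambda-2H}Q\Big).
\]
\item[(ii)] If $\lambda=1-H$, then
\[
 \frac{(T-t)^{1-2H}}{\sqrt{2|\log(T-t)|}}(\alpha-\hat\alpha_t)\xrightarrow{d}
 (2H-1)^{3/2}\times CR\big(T^{2(1-2H)}Q\big).
\]
\item[(iii)] If $\lambda\in(1-H,\frac12)$, then
\[
 \frac{(T-t)^{2\lambda-1}}{1-2\lambda}(\alpha-\hat\alpha_t)\xrightarrow{a.s.}
 \frac{F_\infty+B(2H-1,\bar\alpha)HT^{2H-1}}{|\omega_T|^2}.
\]
\item[(iv)] If $\lambda=\frac12$, then
\[
 |\log(T-t)|(\alpha-\hat\alpha_t)\xrightarrow{a.s.}
 \frac{F_\infty+B(2H-1,\bar\alpha)HT^{2H-1}}{|\omega_T|^2}.
\]
\end{itemize}
\end{theorem}

This is \cite[Theorem 1.4]{CFLZ} with two changes. There, (iii) and (iv) are stated
in distribution, and the factor in (ii) is printed as $(2H-1)^2$. The correct
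exponent is $\frac32$; see Remark~\ref{rem:const}.

Theorems \ref{thm2} and \ref{thm3} rest on one observation. The process $Z$ behaves
like $(T-t)^\alpha\omega_T$ near $T$, so it is only $\lambda$-H\"older there. The
difference $(T-t)^\alpha\omega_T-Z_t$, however, vanishes at $T$ and is as regular as
$\zeta$ on the closed interval $[0,T]$. By Young's inequality, its contribution to
the numerator of $\alpha-\hat\alpha_t$ converges (Proposition~\ref{key}). This
replaces the Malliavin calculus, the estimates of fourfold integrals, the
hypercontractivity inequality, the Borel-Cantelli argument and the
Garsia-Rodemich-Rumsey inequality in \cite{CFLZ}. No result of
\cite{AACZ,CFLZ,EN} is used. The integral $I_{1,1}$ serves only to express the limit
in (iii) and (iv) in the notation of \cite{CFLZ}.

Several ideas come from earlier work. The numerator is written as a product of
Wiener integrals plus a remainder in \cite[Lemma 6]{EN} and \cite[Section 4]{CFLZ},
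where the remainder is treated as a double Wiener-It\^o integral. Splitting off the
limit of the rescaled process is a classical device for explosive autoregressions
\cite{And}. The work closest in spirit is that of El Machkouri, Es-Sebaiy and
Ouknine \cite{EEO}, who handle the real non-ergodic Ornstein-Uhlenbeck process by
integration by parts, starting from $\int_0^tX\,\dif X=\frac12X_t^2$. For the complex
bridge, an identity of that kind gives only the real part of $\hat\alpha_t$. What is
added here is the pathwise control of the whole remainder.

Section 2 collects the facts on integration that we need and proves
Theorem~\ref{thm1}. Sections 3 and 4 prove Theorems \ref{thm2} and \ref{thm3}. The
Appendix contains a Beta integral and the identification of $F_\infty$. The constant
$C$, and the constants implied by $O(\cdot)$, may depend on the parameters and on the
sample path, but never on the time variables.

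\section{Preliminary}

The process $\zeta$ is centered Gaussian, with
\[
 \E[\zeta_t\bar\zeta_s]=R_H(t,s)=\tfrac12\big(t^{2H}+s^{2H}-|t-s|^{2H}\big),
 \qquad \E[\zeta_t\zeta_s]=0 .
\]
Almost surely, its paths are $\gamma$-H\"older on $[0,T]$ for every $\gamma<H$. The
Wiener integrals $\zeta(f)=\int_0^Tf\,\dif\zeta$ are jointly Gaussian and satisfy
$\E[\zeta(f)\zeta(g)]=0$. If $H>\frac12$ and $f,g$ are bounded, then
\begin{equation}\label{iso}
 \E\big[\zeta(f)\overline{\zeta(g)}\big]
 =C_H\int_{[0,T]^2}f(u)\overline{g(v)}\,|u-v|^{2H-2}\dif u\,\dif v,
 \qquad C_H=H(2H-1);
\end{equation}
see \cite[Chapter 5]{Nua}.

\subsection{Pathwise integrals}

We use Young's inequality in the following form.

\begin{proposition}[Young \cite{You}]
Let $f,g$ be complex $\gamma$-H\"older functions on a compact interval, with
$\gamma>\frac12$. Then $\int f\,\dif g$ exists as a limit of Riemann sums, and for all
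$s\le t$ in the interval,
\begin{equation}\label{young}
 \Big|\int_s^tf_u\,\dif g_u-f_s(g_t-g_s)\Big|\le C(t-s)^{2\gamma}.
\end{equation}
\end{proposition}

Summing \eqref{young} over fine partitions gives the usual product rule. It also
gives the substitution rule $\int h\,\dif S=\int hf\,\dif g$, where
$S=\int f\,\dif g$ and $h$ is $\gamma$-H\"older.

If $f$ is $C^1$, then $\int f\,\dif g$ exists for every continuous $g$ and can be
integrated by parts. For $g=\zeta$ it is the Wiener integral, whatever the value of
$H$. In particular, for $\beta,c\in\Cnum$ and $0\le s\le t<T$,
\begin{equation}\label{ibp}
 \int_s^t\frac{\dif g_u}{(T-u)^\beta}
 =\frac{c-g_s}{(T-s)^\beta}-\frac{c-g_t}{(T-t)^\beta}
 +\beta\int_s^t\frac{c-g_u}{(T-u)^{\beta+1}}\dif u .
\end{equation}

\begin{lemma}\label{weight}
Let $g$ be continuous on $[0,T]$, with $|g_T-g_t|\le C(T-t)^a$. As $t\to T$, the
integral $\int_0^t(T-u)^{-\beta}\dif g_u$ has a finite limit if $\RE\beta<a$, and it is
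$O((T-t)^{a-\RE\beta})$ if $\RE\beta>a$.
\end{lemma}

\begin{proof}
Take $s=0$ and $c=g_T$ in \eqref{ibp}. The first term is constant, the second is
$O((T-t)^{a-\RE\beta})$, and the integrand in the third is
$O((T-u)^{a-\RE\beta-1})$.
\end{proof}

\subsection{Existence of the bridge}

\begin{proof}[\bf Proof of Theorem~\ref{thm1}]
Fix $\gamma\in(\lambda,H)$ and $0\le s<t<T$. Apply \eqref{ibp} with $g=\zeta$,
$\beta=\alpha$ and $c=\zeta_t$. Since $T-u\ge t-u$,
\begin{equation}\label{holder}
 |\omega_t-\omega_s|\le\frac{|\zeta_t-\zeta_s|}{(t-s)^\lambda}
 +|\alpha|\int_s^t\frac{|\zeta_t-\zeta_u|}{(t-u)^{\lambda+1}}\dif u
 \le C(t-s)^{\gamma-\lambda}.
\end{equation}
Taking $L^2$ norms in the first inequality bounds $\|\omega_t-\omega_s\|_{L^2}$ by a
constant times $(t-s)^{H-\lambda}$. Hence $\omega_T$ exists in both senses, and
\eqref{holder} extends to $t=T$. It follows that $Z_t=O((T-t)^\lambda)$. So the drift
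in \eqref{sde} is integrable, and the equation holds on $[0,T]$ with $Z_T=0$. The
difference of two solutions solves a homogeneous linear ODE on $[0,T)$ with initial
value zero, which gives uniqueness.

By self-similarity, it is enough to prove \eqref{var} for $T=1$. The process
$W_x=\zeta_1-\zeta_{1-x}$ has covariance $R_H$. Letting $t\to1$ in \eqref{ibp}, with
$s=0$ and $c=\zeta_1$, we get
\[
 \omega_1=W_1+\alpha\int_0^1x^{-\alpha-1}W_x\,\dif x .
\]
Put $L=\int_0^1x^{-\alpha-1}R_H(x,1)\,\dif x$. This integral and the double integral
below converge absolutely, because $|R_H(x,y)|\le(xy)^H$. By homogeneity,
$\int_0^yx^{-\alpha-1}R_H(x,y)\,\dif x=y^{2H-\alpha}L$, so
\begin{align*}
 \E|\omega_1|^2
 &=1+2\RE(\alpha L)
   +2|\alpha|^2\RE\int_0^1y^{-\bar\alpha-1}\int_0^yx^{-\alpha-1}R_H(x,y)\,\dif x\,\dif y\\
 &=1+2\RE(\alpha L)+\frac{|\alpha|^2\RE L}{H-\lambda}
  =1+\frac{\RE[\alpha(2H-\alpha)L]}{H-\lambda}.
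\end{align*}
Write $2R_H(x,1)=x^{2H}+[1-(1-x)^{2H}]$ and integrate the bracketed term by parts.
This gives $2\alpha L=\frac{\alpha}{2H-\alpha}-1+2HB(1-\alpha,2H)$, that is,
\[
 \alpha(2H-\alpha)L=\alpha-H+\frac{\Gamma(1+2H)\Gamma(1-\alpha)}{2\Gamma(2H-\alpha)} .
\]
The last two displays yield \eqref{var}.
\end{proof}

\section{Strong consistency of the LSE}

From now on, $H\in(\frac12,1)$. Almost surely $D_t>0$ for all $t>0$, since $D_t=0$
would force $\zeta$ to vanish on $[0,t]$. By \eqref{sde} and \eqref{lse},
\begin{equation}\label{ratio}
 \alpha-\hat\alpha_t=\frac{\eta_t}{D_t},\qquad
 \eta_t=\int_0^t(T-u)^{\bar\alpha-1}\bar\omega_u\,\dif\zeta_u .
\end{equation}
We compare $\eta_t$ with $\bar\omega_TA_t$, where
\[
 A_t=\int_0^t(T-u)^{\bar\alpha-1}\dif\zeta_u .
\]

\begin{proposition}\label{key}
Let $\lambda\in(0,H)$. Almost surely, $\bar\omega_TA_t-\eta_t$ has a finite limit as
$t\to T$.
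\end{proposition}

\begin{proof}
Fix $\gamma$ with $\max(\lambda,\frac12)<\gamma<H$, and put
\[
 V_t=(T-t)^\alpha(\omega_T-\omega_t)=(T-t)^\alpha\omega_T-Z_t,\qquad 0\le t\le T.
\]
By \eqref{holder}, $|V_t|\le C(T-t)^\gamma$. By \eqref{sde},
$\dif V_t=-\alpha\frac{V_t}{T-t}\dif t-\dif\zeta_t$. Therefore
\[
 |V_t-V_s|\le C\int_s^t(T-u)^{\gamma-1}\dif u+|\zeta_t-\zeta_s|\le C(t-s)^\gamma,
 \qquad 0\le s\le t\le T .
\]
So the Young integral $S_t=\int_0^t\bar V_u\,\dif\zeta_u$ is defined on all of
$[0,T]$, and \eqref{young} gives
\[
 |S_T-S_t|\le|V_t|\,|\zeta_T-\zeta_t|+C(T-t)^{2\gamma}\le C(T-t)^{2\gamma}.
\]
Finally,
\[
 \bar\omega_TA_t-\eta_t=\int_0^t\frac{\bar V_u}{T-u}\dif\zeta_u
 =\int_0^t\frac{\dif S_u}{T-u},
\]
and this converges by Lemma~\ref{weight}, because $2\gamma>1$.
\end{proof}

Lemma~\ref{weight} also applies to $A_t$, with $g=\zeta$, $\beta=1-\bar\alpha$ and any
$a<H$. If $\lambda>1-H$, we can take $a>1-\lambda$, so $A_t$ converges. Hence
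\begin{equation}\label{etaconv}
 \eta_t\ \text{has an almost sure finite limit when } 1-H<\lambda<H .
\end{equation}

We turn to the denominator. For $\lambda\in(0,\frac12]$, as $t\to T$,
\begin{equation}\label{ell}
 \ell_t:=\int_0^t(T-u)^{2\lambda-2}\dif u\sim
 \begin{cases}(T-t)^{2\lambda-1}/(1-2\lambda),&\lambda<\frac12,\\
 |\log(T-t)|,&\lambda=\frac12.\end{cases}
\end{equation}
Since $\ell_t\to\infty$ and $D_t=\int_0^t|\omega_u|^2\dif\ell_u$, L'H\^opital's rule
gives $D_t/\ell_t\to|\omega_T|^2$. The Gaussian variable $\omega_T$ has positive
variance by \eqref{var} and Lemma~\ref{beta}(a), so it is almost surely nonzero. Thus
\eqref{ratio} becomes
\begin{equation}\label{master}
 \ell_t(\alpha-\hat\alpha_t)=(1+o(1))\frac{\eta_t}{|\omega_T|^2}\qquad\text{a.s.}
\end{equation}

\begin{proof}[\bf Proof of Theorem~\ref{thm2}]
Let $\lambda\le\frac12$. By \eqref{master}, we must show that $\eta_t=o(\ell_t)$. For
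$\lambda=\frac12$ this follows from \eqref{etaconv}. For $\lambda<\frac12$,
Proposition~\ref{key} and Lemma~\ref{weight} with $a=\frac12$ give
\[
 \eta_t=\bar\omega_TA_t+O(1)=O\big((T-t)^{\lambda-1/2}\big)=O\big(\sqrt{\ell_t}\big).
\]

Now let $\lambda>0$ be arbitrary. On $[0,t]$, the function $Z-\zeta$ is $C^1$, so the
product rule applies and gives
\[
 \frac{|Z_t|^2}{T-t}=2\RE\int_0^t\frac{\bar Z_u}{T-u}\dif Z_u+D_t
 =(1-2\RE\hat\alpha_t)D_t
\]
(compare the real case in \cite{EN}). Hence $\RE\hat\alpha_t\le\frac12$, which proves
the second assertion.
\end{proof}

\begin{remark}
The argument is deterministic. For $\lambda\le\frac12$, it proves
$\hat\alpha_t\to\alpha$ for any driving path that is H\"older continuous of some order
greater than $\frac12$ and has $\omega_T\ne0$.
\end{remark}

\begin{remark}
Corollary 1.3 of \cite{CFLZ} asserts, without proof, that consistency persists when
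both integrals in \eqref{lse} are replaced by right-point Riemann sums, provided the
mesh tends to $0$ and the last node tends to $T$. We do not claim this, as it needs a
further hypothesis. Take the nodes $kT/n$, $0\le k<n$, and the last node
$T-\varepsilon_n$, where $\varepsilon_n=Te^{-n}$. The numerator is
$O(n^2+\varepsilon_n^{\lambda-1})$, while the last term of the denominator is
asymptotic to $|\omega_T|^2\varepsilon_n^{2\lambda-2}T/n$. So the discretized
estimator tends to $0$.
\end{remark}

\section{Asymptotic distribution of the LSE}

For $\lambda\le1-H$, it remains to find the joint limit of the Gaussian pair
$(A_t,\omega_T)$. The normalization is
\begin{equation}\label{rho}
 \rho_t:=\int_0^t(T-u)^{2\lambda+2H-3}\dif u\sim
 \begin{cases}\dfrac{(T-t)^{-2(1-H-\lambda)}}{2(1-H-\lambda)},&\lambda<1-H,\\[2mm]
 |\log(T-t)|,&\lambda=1-H.\end{cases}
\end{equation}
For $\RE z>0$, put
\begin{equation}\label{bdef}
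 b(z)=2C_H\RE B(z,2H-1)=\Gamma(1+2H)\RE\Big[\frac{\Gamma(z)}{\Gamma(z+2H-1)}\Big].
\end{equation}

\begin{proposition}\label{gauss}
Let $\lambda\in(0,1-H]$. As $t\to T$,
$(A_t/\sqrt{\rho_t},\omega_T)\xrightarrow{d}(N,\omega_T)$, where
$N\sim CN(0,b(2-2H-\alpha))$ is independent of $\omega_T$.
\end{proposition}

\begin{proof}
The pair is centered Gaussian and
$\E[A_t^2]=\E[A_t\omega_T]=\E[\omega_T^2]=0$. So we need only consider $\E|A_t|^2$ and
$\E[A_t\bar\omega_T]$. By \eqref{iso} and the substitution $T-v=(T-u)/r$,
\begin{align*}
 \E|A_t|^2
 &=2C_H\RE\int_0^t\int_0^u(T-u)^{\bar\alpha-1}(T-v)^{\alpha-1}(u-v)^{2H-2}\dif v\,\dif u\\
 &=\int_0^t\Big(2C_H\RE\int_{1-u/T}^1r^{1-2H-\alpha}(1-r)^{2H-2}\dif r\Big)\dif\rho_u .
\end{align*}
Since $2-2H-\lambda>0$, the expression in parentheses tends to $b(2-2H-\alpha)$ as
$u\to T$. As $\rho_t\to\infty$, the quotient $\E|A_t|^2/\rho_t$ has the same limit.
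Next, \eqref{iso} and Lemma~\ref{beta}(b) give
$|\E[A_t\bar\omega_s]|\le C_HM(1-\lambda,\lambda)<\infty$ for all $s,t<T$. The bound
passes to $s=T$, so $\E[A_t\bar\omega_T]/\sqrt{\rho_t}\to0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm3}]
Let $\lambda\le1-H$. By \eqref{master}, Propositions \ref{key} and \ref{gauss}, and
Slutsky's lemma,
\[
 \frac{\ell_t}{\sqrt{\rho_t}}(\alpha-\hat\alpha_t)
 =(1+o(1))\Big(\frac{A_t}{\sqrt{\rho_t}\,\omega_T}+o(1)\Big)
 \xrightarrow{d}\frac N{\omega_T}.
\]
By \eqref{var} and \eqref{bdef}, the limit has law
$CR\big(2(H-\lambda)T^{2\lambda-2H}Q\big)$. By \eqref{ell} and \eqref{rho},
\[
 \frac{\ell_t}{\sqrt{\rho_t}}\sim
 \begin{cases}
 \dfrac{\sqrt{2(1-H-\lambda)}}{1-2\lambda}\,(T-t)^{\lambda-H},&\lambda<1-H,\\[3mm]
 \dfrac{\sqrt2}{2H-1}\cdot\dfrac{(T-t)^{1-2H}}{\sqrt{2|\log(T-t)|}},&\lambda=1-H.
 \end{cases}
\]
The first line gives (i). In the second case $H-\lambda=2H-1$, so the limit in (ii) is
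\[
 \frac{2H-1}{\sqrt2}\times CR\big(2(2H-1)T^{2(1-2H)}Q\big)
 =(2H-1)^{3/2}\times CR\big(T^{2(1-2H)}Q\big).
\]

Let $1-H<\lambda\le\frac12$. By \eqref{etaconv}, $\eta_t$ converges almost surely. By
Lemma~\ref{ident}, its limit is $F_\infty+B(2H-1,\bar\alpha)HT^{2H-1}$. Now (iii) and
(iv) follow from \eqref{master} and \eqref{ell}.
\end{proof}

\begin{remark}\label{rem:const}
Since $Q>0$ and $0<2H-1<1$, statement (ii) cannot also hold with the factor
$(2H-1)^2$ printed in \cite{CFLZ}, where the computation for this case is omitted. The
variance formulas (8) and (42) of that paper lead to the exponent $\frac32$ as well.
For real $\alpha$, the scale factor in (ii) agrees with that in
\cite[equation (9)]{EN}.
\end{remark}

\section*{Appendix}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\renewcommand{\theHtheorem}{A.\arabic{theorem}}

Both lemmas assume $H\in(\frac12,1)$.

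\begin{lemma}\label{beta}
{\rm(a)} If $\RE z>0$, then the number $b(z)$ in \eqref{bdef} is positive.

{\rm(b)} If $\RE p<1$ and $\RE(p+q)<2H$, then, with absolute convergence,
\begin{equation}\label{betaint}
 \int_{0<v<u<T}(T-u)^{-p}(T-v)^{-q}(u-v)^{2H-2}\dif u\,\dif v
 =\frac{B(1-p,2H-1)}{2H-p-q}\,T^{2H-p-q}.
\end{equation}
Consequently, for real $p,q<1$ with $p+q<2H$,
\[
 M(p,q):=\int_{[0,T]^2}(T-u)^{-p}(T-v)^{-q}|u-v|^{2H-2}\dif u\,\dif v<\infty .
\]
\end{lemma}

\begin{proof}
(a) Since $2H-2<0$, we have $(1-r)^{2H-2}=\sum_{n\ge0}c_nr^n$ with all $c_n>0$. By
dominated convergence, $B(z,2H-1)=\sum_{n\ge0}c_n/(n+z)$, and every term has positive
real part.

(b) The substitution $T-v=y$, $T-u=ry$ turns the left side of \eqref{betaint} into
\[
 \int_0^Ty^{2H-1-p-q}\dif y\int_0^1r^{-p}(1-r)^{2H-2}\dif r .
\]
For the last claim, apply \eqref{betaint} on each side of the diagonal.
\end{proof}

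We recall the defining properties of $I_{1,1}$ (see \cite{Ito}). It is linear,
\begin{equation}\label{I11}
 I_{1,1}(f\otimes\bar g)=\zeta(f)\overline{\zeta(g)}-\E\big[\zeta(f)\overline{\zeta(g)}\big],
\end{equation}
and, whenever the integral converges absolutely,
\begin{equation}\label{I11iso}
 \E|I_{1,1}(\psi)|^2=C_H^2\int_{[0,T]^4}\psi(u,v)\overline{\psi(u',v')}\,
 |u-u'|^{2H-2}|v-v'|^{2H-2}\dif u\,\dif u'\,\dif v\,\dif v' .
\end{equation}

\begin{lemma}\label{ident}
Let $1-H<\lambda<H$. Then $F_\infty$ exists, and
$\eta_t\to F_\infty+B(2H-1,\bar\alpha)HT^{2H-1}$ in $L^2$ as $t\to T$.
\end{lemma}

\begin{proof}
Write $m(\psi)=C_H\int_{[0,T]^2}\psi(u,v)|u-v|^{2H-2}\dif u\,\dif v$. Fix $t<T$, and
put $u_k=kt/n$ and
\[
 f_k=(T-u_k)^{\bar\alpha-1}\mathbf 1_{[u_k,u_{k+1})},\qquad
 g_k=(T-\cdot)^{-\alpha}\mathbf 1_{[0,u_k]},\qquad
 \psi^n_t=\sum_{k=0}^{n-1}f_k\otimes\bar g_k .
\]
By \eqref{I11} and \eqref{iso}, the left-point Riemann sum for $\eta_t$ is
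\[
 \sum_{k=0}^{n-1}\zeta(f_k)\overline{\zeta(g_k)}=I_{1,1}(\psi_t^n)+m(\psi_t^n).
\]
As $n\to\infty$, the kernels $\psi_t^n$ stay uniformly bounded and tend to $\psi_t$
almost everywhere. Dominated convergence in \eqref{I11iso} and in $m$ therefore gives
\[
 \eta_t=I_{1,1}(\psi_t)+m(\psi_t)\qquad\text{a.s.}
\]

Now let $t\to T$. We have $|\psi_t(u,v)|\le(T-u)^{\lambda-1}(T-v)^{-\lambda}$. For this
majorant, the integral in \eqref{I11iso} equals
$M(1-\lambda,1-\lambda)M(\lambda,\lambda)$, which is finite. By dominated convergence
again, $I_{1,1}(\psi_t)\to I_{1,1}(\psi_T)$ in $L^2$, so $F_\infty$ exists. Finally,
\eqref{betaint} with $p=1-\bar\alpha$ and $q=\bar\alpha$ gives
$m(\psi_t)\to B(2H-1,\bar\alpha)HT^{2H-1}$.
\end{proof}

\end{document}
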